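\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dvrg}{div}
\DeclareMathOperator{\tr}{tr}

\title{Global Existence and Collapse in Splat Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniels and Rigollet gave a formal computation of the Wasserstein--Fisher--Rao gradient of a loss over splat regression models. We find the exact hypothesis under which their formula holds, and then study the flow it generates. This flow can stop in finite time if a covariance becomes singular. For Gaussian splats and the $L^2$ loss, we prove that $H^1$ is the exact Sobolev threshold for such a collapse. If the target is in $H^1$, the flow exists for all time, in every dimension, for any number of splats and from every initialization. For each $s<1$, there is a target in $H^s$ for which a two-splat flow collapses. Global existence extends to weighted regression, tomography and physics-informed losses. We also prove an implicit $H^1$ regularization bound that is independent of the number of splats, and convergence at a polynomial rate, with an oracle inequality, for targets near a separated sum of Gaussians.
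\end{abstract}

\section{Introduction}

Adaptive approximation works well because the basis functions can change shape to follow the target. The same freedom makes training hard to analyze, since a basis function may degenerate. Gaussian splatting \cite{kerbl} is a prominent example. Daniels and Rigollet \cite{dr} recast it as a general method of regression with models
\[
f(x)=\sum_{i=1}^k w_i\,v_i\,\mathcal N(x;b_i,A_iA_i^T),\qquad v_i\in\R^p,\quad b_i\in\R^d,\quad A_i\in\R^{d\times d},
\]
where $w$ is a probability vector. Their main theorem \cite[Theorem 1]{dr} is a formula for the Wasserstein--Fisher--Rao (WFR) gradient of a loss with respect to the mixing measure. It is derived formally, for a mother splat with sub-exponential tails.

A formula for the gradient does not guarantee that the gradient flow exists for all time. Singular matrices lie at finite distance in this geometry, and the formula has no meaning there. Bounded loss does not keep the flow away from them, because a thin splat can have a small amplitude or be cancelled by its neighbors. \textbf{Our aim is to decide when the WFR gradient generates a flow for all time, and to describe what that flow learns.} We prove the following.
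\begin{enumerate}
\item The gradient formula holds for all differentiable losses if and only if the mother splat satisfies a weighted Sobolev condition. Sub-exponential tails are neither necessary nor sufficient (Theorem \ref{thm:grad}).
\item For Gaussian splats the flow is globally well posed for a class of losses that includes least squares with any $H^1$ target. No covariance floor, penalty or special initialization is needed. The conclusion fails in $H^s$ for every $s<1$ (Theorem \ref{thm:main}).
\item For least squares, the Wasserstein flow keeps the model, on average over time, as smooth as the target. The estimate does not involve $k$, and it yields global solutions for infinitely many splats (Theorem \ref{thm:wide}).
\item If the target is near a separated sum of Gaussians and the error once falls below the norm of the smallest summand, then the error decays polynomially, down to a multiple of the approximation error (Theorem \ref{thm:conv}).
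\end{enumerate}

\section{Related Work}

\textbf{Splat Models.} The closest work is \cite{dr}, from which we take the model, the geometry and the form of the gradient. Flows of Gaussian particles over the Bures--Wasserstein space were introduced for variational inference in \cite{lambert}. The Fisher--Rao part of the splat gradient is used in \cite{tran} to design a birth--death rule, with a local descent bound. Conic particle descent with unknown diagonal covariances is studied in \cite{giard}, for a penalized objective and a different metric. We know of no earlier result that decides whether the flow of \cite{dr} exists for all time.

\textbf{Gradient Flows on Measures.} Well-posedness and optimality results for mean-field training include \cite{cb,chizat,cccf,ppp}. For Gaussian location mixtures, WFR descent was analyzed in \cite{ywr} and shown to converge in \cite{wang}. These theories do not address features that become singular at finite distance. Our basic estimate is an instance of the flow interchange technique of Matthes, McCann and Savar\'e \cite{mms}. It rests on the fact that heat flow is the Wasserstein gradient flow of entropy \cite{jko}, which we apply to each splat in a signed sum. Our identity for the weights is analogous to the balancedness laws of homogeneous networks \cite{dhl}.

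\textbf{Overparameterized Mixtures.} Gradient EM converges globally for a single Gaussian \cite{xfd} and for well-separated mixtures \cite{zxfd}. Those results have explicit constants, and concern the likelihood, positive weights and fixed identity covariances. Theorem \ref{thm:conv} concerns least squares, signed or vector amplitudes, learned covariances and misspecified targets, and its constants are not explicit. Its proof uses a profile decomposition in the spirit of \cite{gerard}. It also uses a Noetherian argument, of a kind that appears in mixture identifiability \cite{bs} and in Bernstein inequalities for analytic families \cite{fy}.

\section{Gradient Flows of Splat Models}

For functions, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2(\R^d;\R^p)$. We write $H^s$ for the Sobolev spaces and $\cS$ for the Schwartz space. Vectors and matrices carry the Euclidean norm $|\cdot|$. Let $G=\mathrm{GL}_d(\R)\times\R^d$ be the affine group, with elements $\tau=(A,b)$, and let $\Theta=\R^p\times G$, with elements $\theta=(v,A,b)$. As in the particle dynamics of \cite{dr}, gradients are taken in these coordinates.

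A \emph{mother splat} is a probability density $\rho$ on $\R^d$, and $\gamma$ denotes the standard Gaussian density. For a probability measure $\mu$ on $\Theta$ and a loss $\cF$ with derivative $D\cF$, set
\[
\rho_{A,b}(x)=\frac{\rho(A^{-1}(x-b))}{|\det A|},\qquad f_\mu=\int v\rho_{A,b}\,d\mu,\qquad V(\theta)=D\cF(f_\mu)[v\rho_{A,b}],\qquad \bar V=\int V\,d\mu .
\]
All theorems and propositions are proved in the appendices.

\subsection{Regularity and the Gradient Formula}

\begin{thm}[Exact hypothesis for the gradient]\label{thm:grad}
Let $m\ge0$ be an integer and $\rho\in H^m$. Suppose that
\begin{equation}\label{eq:R}
\partial_j\rho\in H^m\quad\text{and}\quad z_l\,\partial_j\rho(z)\in H^m\qquad(1\le j,l\le d).
\end{equation}
Let $\cF$ be Fr\'echet differentiable on $H^m$ and let $\int|v|\,\|\rho_{A,b}\|_{H^m}d\mu<\infty$. Then $V\in C^1(\Theta)$, and its derivative in the direction $(v',E,e)$ is
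\begin{equation}\label{eq:grad}
D\cF(f_\mu)\Big[v'\rho_{A,b}-v\dvrg\big((EA^{-1}(x-b)+e)\rho_{A,b}\big)\Big].
\end{equation}
The Wasserstein gradient is $\nabla V$ and the Fisher--Rao gradient is $V-\bar V$, in the following sense. If $u$ is a bounded Borel vector field with compact support in $\Theta$, and $\zeta$ is bounded with $\int\zeta\,d\mu=0$, then $\mu_\eps=(\mathrm{id}+\eps u)_\#((1+\eps\zeta)\mu)$ satisfies
\[
\partial_\eps\cF(f_{\mu_\eps})\big|_{\eps=0}=\int\big(\nabla V\cdot u+(V-\bar V)\zeta\big)\,d\mu .
\]
Conversely, if \eqref{eq:R} fails, there is a bounded linear $\cF$ for which $V$ is not differentiable.
\end{thm}

Student densities satisfy \eqref{eq:R} for every $m$, while the uniform density on a ball fails it for $m=0$. Taking $m$ large covers point evaluations and differential operators. Expanding the divergence gives the formulas of \cite{dr}. The sign of $\nabla_AV$ agrees with the last display of their proof, and is opposite to the one in their statement.

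\subsection{Global Existence and Collapse}

From now on $\cF\ge0$ has a locally Lipschitz derivative on a Banach space $X$, and $\theta\mapsto v\rho_{A,b}$ is $C^2$ with values in $X$. For $\rho=\gamma$ it suffices that $\cS$ embeds continuously in $X$. The \emph{$k$-splat flow} with reaction rate $\alpha\ge0$ is
\begin{equation}\label{eq:flow}
\dot\theta_i=-\nabla V(\theta_i),\qquad \dot w_i=-\alpha w_i\big(V(\theta_i)-\bar V\big),\qquad \mu_t=\sum_{i=1}^kw_i\delta_{\theta_i},
\end{equation}
started from points $\theta_i\in\Theta$, not necessarily distinct, and positive weights of sum one. We write $f_t=f_{\mu_t}$. The case $\alpha=0$ is the Wasserstein flow.

\begin{prop}[Dissipation and the weights]\label{prop:basic}
The system \eqref{eq:flow} has a unique maximal solution, on an interval $[0,T)$, and
\[
-\frac{d}{dt}\cF(f_t)=\mathcal D(t):=\sum_iw_i|\nabla V(\theta_i)|^2+\alpha\sum_iw_i(V(\theta_i)-\bar V)^2 .
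\]
With a normalizing factor $Z(t)$ and a constant $C$ depending on $\alpha$ and the initial data,
\begin{equation}\label{eq:weights}
w_i(t)=\frac{w_i(0)}{Z(t)}\,e^{\frac\alpha2(|v_i(t)|^2-|v_i(0)|^2)},\qquad |v_i(t)|\le C(1+L(t)),\qquad L(t):=\int_0^t\sqrt{\mathcal D}.
\end{equation}
If $T<\infty$, then the weights are bounded below, $\omega(t):=\max_i|\dot w_i/w_i|$ is integrable on $[0,T)$, all parameters have finite limits at $T$, and some $A_i(T)$ is singular.
\end{prop}

Thus the flow can only end by \emph{collapse} of a splat. The first identity in \eqref{eq:weights} also integrates the Fisher--Rao equation: from equal weights and zero amplitudes, it ranks the splats exactly by $|v_i|$.

The next condition says that blurring the model cannot increase the loss too quickly.

\begin{defn}[Heat stability]
Let $\cS$ embed continuously in $X$. The loss $\cF$ is \emph{heat stable} if for all $k$ and $R$ there is $C$ such that
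\[
D\cF(f)[\Delta f]\le C\Big(1+\max_i\big|\log|\det A_i|\big|\Big)
\]
whenever $f=\sum_{i=1}^kc_i\gamma_{A_i,b_i}$ and $|c_i|,|A_i|,|b_i|,\cF(f)\le R$.
\end{defn}

By \emph{least squares} we mean $\cF(f)=\frac12\|f-f^*\|^2$ on $X=L^2$. We can now state the main result.

\begin{thm}[Sharp threshold for collapse]\label{thm:main}
Let $\rho=\gamma$, $d,p\ge1$ and $\alpha\ge0$.
\begin{enumerate}
\item[(i)] If $\cF$ is heat stable, then for every $k$ and every initialization, \eqref{eq:flow} has a unique solution on $[0,\infty)$. This applies to least squares with any $f^*\in H^1$.
\item[(ii)] For every $s<1$ and $k\ge2$, there are a continuous, compactly supported $f^*\in H^s$ and an initialization for which the least squares flow collapses in finite time.
\end{enumerate}
\end{thm}

Part (i) comes from the identity
\begin{equation}\label{eq:heat}
\sum_iw_i\,\frac d{dt}\log|\det A_i|=-D\cF(f_t)[\Delta f_t].
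\end{equation}
Its right side depends on the splats only through their sum, so cancellations between them do no harm. In part (ii), one splat flattens onto a cusp of the target while its amplitude tends to zero. The following examples verify heat stability. Finite sums of heat stable losses are again heat stable.

\begin{ex}[Least squares and linear inverse problems]\label{ex:lin}
Let $\cA:X\to L^2(\R^{d'};\R^{p'})$ be bounded and linear, with $\cA\Delta=\Delta\cA$ on $\cS$, and let $g\in H^1$. Let $\Phi\ge0$ be convex and $C^2$, with $\Phi(0)=0$ and $\nabla^2\Phi\preceq\lambda I$. For $\cF(f)=\int\Phi(\cA f-g)$, integrate by parts and complete the square:
\[
D\cF(f)[\Delta f]=-\sum_j\int(\partial_j\cA f-\partial_jg)^T\,\nabla^2\Phi(\cA f-g)\,\partial_j\cA f\le\frac\lambda4\|\nabla g\|^2 .
\]
This includes least squares, deconvolution, and constant-coefficient equations such as the Poisson equation. With $X=L^2((1+|x|^2)dx)$ it includes parallel X-ray projections.
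\end{ex}

\begin{ex}[Population risk]
Let $\pi>0$ be a bounded $C^1$ density with $|\nabla\log\pi|\le K(1+|x|)$, such as a Gaussian density. Let $\|\cdot\|_\pi$ be the norm of $X=L^2(\pi)$, let $f^*,\nabla f^*\in L^2(\pi)$, and set $\cF(f)=\frac12\|f-f^*\|_\pi^2$. Integration by parts gives
\[
D\cF(f)[\Delta f]\le-\|\nabla f\|_\pi^2+\|\nabla f^*\|_\pi\|\nabla f\|_\pi+K\sqrt{2R}\,\|(1+|x|)\nabla f\|_\pi .
\]
Put $\lambda=\max_i|\log|\det A_i||$. Then $|A_i^{-1}|\le Ce^\lambda$, so $|\nabla f(x)|\le Ce^{2\lambda-c|x|^2}$. Splitting space at a large multiple of $\sqrt{1+\lambda}$ bounds the last norm by $C\sqrt{1+\lambda}\,\|\nabla f\|_\pi+1$. Young's inequality now gives $D\cF(f)[\Delta f]\le C(1+\lambda)$.
\end{ex}

\begin{ex}[The Allen--Cahn residual on $\R^d$]
Let $p=1$, $d\le3$, $X=H^2$, and $\cF(f)=\frac12\|Q\|^2$ with $Q=\eps^2\Delta f+f-f^3$. Since $\Delta(f^3)=3f^2\Delta f+6f|\nabla f|^2$,
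\[
D\cF(f)[\Delta f]=-\|\nabla Q\|^2+6\ip{Q}{f|\nabla f|^2}\le C\|Q\|\,\|f\|_{H^2}^3 .
\]
Moreover $\eps^4\|\Delta f\|^2+\|f\|_{L^6}^6\le\|\eps^2\Delta f-f^3\|^2\le4R+2\|f\|^2$. As $\|f\|\le\|f\|_{L^1}^{2/5}\|f\|_{L^6}^{3/5}$ and $\|f\|_{L^1}\le kR$, this bounds $\|f\|_{H^2}$ in terms of $k$ and $R$.
\end{ex}

In one dimension a different argument allows other mother splats, a boundary, and jumps. It covers the population versions of the one-dimensional experiments in \cite{dr}, including the sawtooth.

\begin{prop}[General splats on an interval]\label{prop:line}
Let $d=1$ and $\rho\in C^2$, with $|\rho|+|\rho'|+|\rho''|\le C(1+|z|)^{-6}$. Let $\Omega$ be a compact interval and let $f^*$ be piecewise Lipschitz, with finitely many pieces. For $\cF(f)=\frac12\int_\Omega|f-f^*|^2$, every solution of \eqref{eq:flow} is global.
\end{prop}

\subsection{Implicit Regularization and Convergence}

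In this subsection $\rho=\gamma$ and the loss is least squares with $f^*\in H^1$. Write $r_t=f_t-f^*$ and $\ell(\theta)=\log|\det A|$.

\begin{thm}[Estimates at every width]\label{thm:wide}
Let $\alpha=0$, and let $\mu_0$ be a probability measure on $\Theta$ under which $|\theta|^2$, $\ell$ and $|v||\det A|^{-1/2}$ are integrable. There is a weakly continuous curve $(\mu_t)_{t\ge0}$ of probability measures on $\Theta$, starting at $\mu_0$, that solves $\partial_t\mu_t=\dvrg(\mu_t\nabla V)$ in distributions. For all $T>0$ it satisfies
\begin{gather}
\cF(f_T)+\int_0^T\!\!\int|\nabla V|^2d\mu_t\,dt\le\cF(f_0),\qquad \int\ell\,d\mu_T\ge\int\ell\,d\mu_0-\frac T4\|\nabla f^*\|^2,\label{eq:w1}\\
\int_0^T\big(\|\nabla f_t\|^2+\|\nabla r_t\|^2\big)dt\le T\|\nabla f^*\|^2+2\Lambda(T),\label{eq:w2}
\end{gather}
where
\[
\Lambda(T)=d\log\frac{(\int|A|^2d\mu_0)^{1/2}+\sqrt{T\cF(f_0)}}{\sqrt d}-\int\ell\,d\mu_0 .
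\]
If $\mu_0$ has finite support, the solution of \eqref{eq:flow} is such a curve.
\end{thm}

Since $\Lambda(T)=O(\log T)$, the long-time average of $\|\nabla f_t\|^2$ is at most $\|\nabla f^*\|^2$, although the loss contains no derivatives. If $f^*\in H^2$, then \eqref{eq:w2} gives $\int_0^T\|\nabla r_t\|^2dt\le\|\Delta f^*\|\int_0^T\|r_t\|dt+\Lambda(T)$. So a flow that fits the values of the target also fits its gradient on average.

Let $\phi_\tau=\gamma_\tau/\|\gamma_\tau\|$. We call $g=\sum_{j=1}^lc_j\phi_{\tau_j^*}$, with $c_j\in\R^p\setminus\{0\}$, \emph{$\eps$-separated} if $\ip{\phi_{\tau_i^*}}{\phi_{\tau_j^*}}\le\eps$ for $i\ne j$. The summands may be separated by position, scale or orientation.

\begin{thm}[Convergence with an oracle inequality]\label{thm:conv}
For every $k,d,p$ and $\eta\in(0,1)$ there is $R<\infty$ with the following property. Let $\alpha\ge0$ and $f^*\in H^1$, and let $g$ be $R^{-1}$-separated with $1\le l\le k$ summands. If a $k$-splat flow satisfies $\|f_{t_0}-f^*\|\le(1-\eta)\min_j|c_j|$ at some time $t_0$, then
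\[
\|f_t-f^*\|\le\max\big\{R\,\|f^*-g\|,\ C(1+t-t_0)^{-c}\big\}\qquad(t\ge t_0),
\]
where $C,c>0$ do not depend on $t$.
\end{thm}

The hypothesis is on the loss alone, so redundant or mutually cancelling splats may lie anywhere. For $k\ge2$ the statement is false with $\eta=0$ (Appendix \ref{app:conv}). The experiments of \cite{dr} start from zero amplitudes, and for that initialization we obtain global convergence in two cases.

\begin{cor}[Zero initial amplitudes]\label{cor}
Let $f^*=\sum_{j=1}^lc_j\phi_{\tau_j^*}$ and let all $v_i(0)=0$. Then $\|f_t-f^*\|\to0$ at a polynomial rate in each of these cases.
\begin{enumerate}
\item[(i)] $l=1$, with arbitrary $k$, $\alpha$, and initial weights, centers and matrices.
\item[(ii)] $\alpha=0$ and $w_i=1/k$; for some $K$, all $|c_j|^{\pm1}$ and all target and initial values of $|A^{\pm1}|$ are at most $K$; every target center is within $K$ of an initial center; and the distances between target centers exceed a constant depending only on $k,d,p,K$.
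\end{enumerate}
\end{cor}

\section{Conclusion}

For Gaussian splats and least squares, one square-integrable derivative of the target makes WFR training well posed for all time, and no smaller Sobolev exponent does. The same mechanism regularizes the model and allows a convergence analysis without bounds on the covariances.

Several cases remain open. Our global existence results do not cover the empirical risk or the nonlinear rendering equation. For $d\ge2$ they do not cover domains with a boundary or non-Gaussian splats. At infinite width we prove existence only for $\alpha=0$, and we do not prove uniqueness. The constants in Theorem \ref{thm:conv} come from compactness, and explicit values would be useful.

\appendix

\section{Regularity and Well-posedness}

\subsection{Proofs of Theorem \ref{thm:grad} and Proposition \ref{prop:basic}}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
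The operators $T_\tau h=|\det A|^{-1}h(A^{-1}(\cdot-b))$ are locally bounded and strongly continuous on $H^m$. As a map into distributions, $\tau\mapsto\rho_\tau$ is smooth, with derivative in the direction $(E,e)$ equal to
\[
-\dvrg\big((EA^{-1}(x-b)+e)\rho_\tau\big)=-T_\tau\big[\dvrg\big(A^{-1}(Ez+e)\rho\big)\big].
\]
Under \eqref{eq:R} the right side is continuous in $\tau$ with values in $H^m$. Integrating along segments shows that $\tau\mapsto\rho_\tau$ is $C^1$ into $H^m$, which gives \eqref{eq:grad}.

Write $\Xi(\theta)=v\rho_\tau$. Then $f_{\mu_\eps}=\int(1+\eps\zeta)\,\Xi(\theta+\eps u)\,d\mu$, and $D\Xi$ is bounded near the support of $u$. By dominated convergence, the derivative at $\eps=0$ exists in $H^m$ and equals $\int(D\Xi[u]+\zeta\Xi)\,d\mu$. Apply $D\cF(f_\mu)$ and use $\int\zeta\,d\mu=0$.

Conversely, suppose $V$ is differentiable for every bounded linear $\cF$. Then the coordinate difference quotients of $\tau\mapsto\rho_\tau$ at $(I,0)$ are weakly Cauchy in $H^m$, so they converge weakly in $H^m$. Their distributional limits are $-\partial_j\rho$ and $-\partial_j(z_l\rho)$. Hence \eqref{eq:R} holds.
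\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
The vector field is locally Lipschitz and preserves the open simplex of weights. The dissipation identity is the chain rule. Since $V$ is linear in $v$,
\[
\frac d{dt}\frac{|v_i|^2}2=-v_i\cdot\nabla_vV(\theta_i)=-V(\theta_i).
\]
Comparing with the equation for $\log w_i$ gives the formula for $w_i$, with $Z=\exp(-\alpha\int_0^t\bar V)$.

If $\alpha=0$, the weights are constant and $|\dot v_i|\le(\mathcal D/w_i)^{1/2}$, which bounds $v_i$. If $\alpha>0$, put
\[
y=\tfrac2\alpha\log Z+1+\max_i\big(|v_i(0)|^2-\tfrac2\alpha\log w_i(0)\big).
\]
The inequality $w_i\le1$ gives $1+|v_i|^2\le y$. By Cauchy--Schwarz,
\[
\dot y=-2\bar V=-2\sum_iw_i\,v_i\cdot\nabla_vV(\theta_i)\le2\sqrt{y\mathcal D}.
\]
So $\sqrt{y}\le\sqrt{y(0)}+L$, and \eqref{eq:weights} follows.

If $T<\infty$, then $L\le\sqrt{T\cF(f_0)}$. Hence $Z$ is bounded above and the weights are bounded below. It follows that $|\dot\theta_i|+\omega\le C\sqrt{\mathcal D}$, so all parameters converge. If every $A_i(T)$ were invertible, the solution would extend past $T$.
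\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}(i) and Proposition \ref{prop:line}}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The gradient of $\ell$ with respect to $A$ is $A^{-T}$, and
\[
(A+\eps A^{-T})(A+\eps A^{-T})^T=AA^T+2\eps I+O(\eps^2).
\]
Adding $2\eps I$ to the covariance of a Gaussian is the same as applying $e^{\eps\Delta}$. Therefore $\partial_\eps\gamma_{A+\eps A^{-T},b}|_{\eps=0}=\Delta\gamma_{A,b}$. With $\ell_i=\ell(\theta_i)$, we get
\[
\dot\ell_i=-A_i^{-T}\cdot\nabla_AV(\theta_i)=-D\cF(f_t)[v_i\Delta\gamma_{A_i,b_i}].
\]
Multiplying by $w_i$ and summing proves \eqref{eq:heat}.

Suppose $T<\infty$. By Proposition \ref{prop:basic}, the parameters and the loss are bounded on $[0,T)$, and the weights are bounded below. Choose a constant $\bar\ell$ with $\ell_i\le\bar\ell$ on $[0,T)$, and put $U=\sum_iw_i(\bar\ell-\ell_i)$. Every term is nonnegative, so $\max_i|\ell_i|\le C(1+U)$. By \eqref{eq:heat} and heat stability,
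\[
\dot U=D\cF(f_t)[\Delta f_t]+\sum_i\dot w_i(\bar\ell-\ell_i)\le C(1+U)+\omega U .
\]
Since $\omega$ is integrable, Gr\"onwall's lemma bounds $U$. Thus every $|\det A_i|$ is bounded below, contradicting Proposition \ref{prop:basic}. Least squares is covered by Example \ref{ex:lin}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:line}]
The decay assumption makes $\tau\mapsto\rho_\tau$ a $C^2$ map into $L^2$, so Proposition \ref{prop:basic} applies. Suppose $T<\infty$. After a translation, the set $I=\{i:A_i(T)=b_i(T)=0\}$ is nonempty. Put
\[
M=\sum_{i\in I}w_i(A_i^2+b_i^2),\qquad u=\sum_{i\in I}w_iv_i\rho_{A_i,b_i},\qquad h=f^*-(f_t-u).
\]
Then $M>0$ and $M\to0$ as $t\to T$. From $(A\partial_A+b\partial_b)\rho_{A,b}=-(x\rho_{A,b})'$ we get
\begin{equation}\label{eq:virial}
\dot M\ge-\omega M+2\int_\Omega(u-h)\cdot(xu)'\,dx .
\end{equation}
For $|x|$ larger than a fixed multiple of $\sqrt M$, the decay of $\rho$ gives $|u|\le CM^{5/2}|x|^{-6}$ and $|u'|\le CM^2|x|^{-6}$.

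Choose $\delta>0$ so that $[-2\delta,2\delta]\setminus\{0\}$ contains no endpoint of $\Omega$, no jump of $f^*$, and no limiting center of a collapsing splat. Take $t$ close to $T$. The residual $u-h$ is bounded in $L^2(\Omega)$, so the region $|x|>\delta$ contributes $O(M^2)$ to \eqref{eq:virial}. If $(0,\delta)\subset\Omega$, then $h$ is bounded and Lipschitz there, uniformly in $t$. Integration by parts, which leaves no boundary term at $0$, gives
\[
\int_0^\delta(u-h)\cdot(xu)'\ge\frac12\int_0^\delta|u|^2-C\int_0^\delta x|u|-CM .
\]
Splitting at $x=M^{1/3}$ gives $\int_0^\delta x|u|\le M^{1/2}\|u\|_{L^2(0,\delta)}+CM^{7/6}$. So the right side is at least $-CM$. The interval $(-\delta,0)$ is treated in the same way. Hence $\dot M\ge-(\omega+C)M$, which contradicts $M\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wide}}

First let $\mu_0$ have finite support. The flow is global and the energy identity holds. By \eqref{eq:heat},
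\[
\frac d{dt}\int\ell\,d\mu_t=\ip{\nabla f_t}{\nabla r_t}=\tfrac12\big(\|\nabla f_t\|^2+\|\nabla r_t\|^2-\|\nabla f^*\|^2\big)\ge-\tfrac14\|\nabla f^*\|^2 .
\]
This proves \eqref{eq:w1}. The energy identity also gives
\begin{equation}\label{eq:holder}
\sum_iw_i|\theta_i(t)-\theta_i(t')|^2\le|t-t'|\,\cF(f_0).
\end{equation}
The arithmetic--geometric mean inequality and Jensen's inequality give $\int\ell\,d\mu_T\le\frac d2\log(\frac1d\int|A|^2d\mu_T)$. With \eqref{eq:holder}, this yields $\int\ell\,d\mu_T-\int\ell\,d\mu_0\le\Lambda(T)$, which is \eqref{eq:w2}.

For general $\mu_0$, note that $\|v\gamma_{A,b}\|$ is a constant times $|v||\det A|^{-1/2}$. The strong law of large numbers, in $\R$ and in $L^2$, provides empirical measures $\mu_0^k\to\mu_0$ for which the integrals of $|\theta|^2$, $|A|^2$ and $\ell$ converge and $f_{\mu_0^k}\to f_{\mu_0}$ in $L^2$. Let $\mu_t^k$ be their flows.

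The function $2|\theta|^2-\ell$ is nonnegative and has compact sublevel sets in $\Theta$. By \eqref{eq:w1} and \eqref{eq:holder}, its integral under $\mu_t^k$ is bounded on bounded time intervals, uniformly in $k$. So these measures are tight in $\Theta$. By \eqref{eq:holder} and Arzel\`a--Ascoli, a subsequence converges weakly, for every $t$, to a weakly continuous curve $\mu_t$ on $\Theta$.

For $h\in C_c^\infty$, the function $\theta\mapsto\ip h{v\gamma_{A,b}}$ is continuous and $O(|v|)$. The second moment bound thus gives $f_t^k\to f_t$ in distributions, and the energy bound makes the convergence weak in $L^2$. Weak convergence is uniform against compact subsets of $L^2$. Hence $\nabla V^k\to\nabla V$ locally uniformly on $\Theta$ for each $t$, with local bounds independent of $k$ and $t$. Dominated convergence passes the continuity equation to the limit. Finally, \eqref{eq:w1} and \eqref{eq:w2} persist by lower semicontinuity and Fatou's lemma, because the positive part of $\ell$ is uniformly integrable. \qed

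\section{Construction of a Collapsing Flow}

We prove Theorem \ref{thm:main}(ii). It suffices to take $p=1$ and $k=2$: unused output coordinates stay zero, and a splat can be divided into identical copies. Choose an integer $q\ge2$ so large that
\[
n=2q+1,\qquad\beta=q/n\qquad\text{satisfy}\qquad s<\beta+\tfrac12 .
\]
The target will be $f^*=\psi-|x_1|^\beta\chi$, where $\psi,\chi\in C_c^\infty(\R^d)$ are even in each coordinate. Its Fourier transform decays with exponent $1+\beta$ in the first variable and rapidly in the others, so $f^*\in H^s$.

\subsection{The Reduced System}

By reflection symmetry, the flow preserves configurations with zero centers and diagonal matrices. The first splat has weight $w$, amplitude $u$, matrix $\mathrm{diag}(a,\sigma)$ with $a>0$ and $\sigma\in(0,\infty)^{d-1}$, and density $\Gamma_{a,\sigma}$. The second has weight $1-w$, amplitude $v$, matrix $\mathrm{diag}(B)$, and density $\gamma_B$. Put $z=(w,v,B,\sigma)$ and $z_*=(\frac12,1,\one,\one)$. With $W\sim\gamma$, define
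\begin{gather*}
\|\Gamma_{a,\sigma}\|^2=J(\sigma)/a,\qquad M(B)=\|\gamma_B\|^2,\qquad g(B)=\ip{f^*}{\gamma_B},\\
P(a,\sigma)=\E\big[|W_1|^\beta\chi(\mathrm{diag}(a,\sigma)W)\big],\qquad H(a,z)=\ip{\psi-(1-w)v\gamma_B}{\Gamma_{a,\sigma}} .
\end{gather*}
Both $P$ and $H$ are smooth up to $a=0$, where $\Gamma_{0,\sigma}$ is a measure on $\{x_1=0\}$. Fix $\chi$ with $P(0,\one)=1$. The flow is
\begin{equation}\label{eq:red}
\dot u=-\frac{wuJ}a+H-a^\beta P,\qquad \dot a=u\Big(\frac{wuJ}{2a^2}+\partial_aH-\partial_a(a^\beta P)\Big),\qquad\dot z=\Psi(z)+\mathcal E(z,u,a).
\end{equation}
Here $|\mathcal E|\le C(|u|+u^2/a)$ for $z$ near $z_*$ and $a\le1$, and $\Psi$ is the vector field obtained when $u=0$:
\begin{equation}\label{eq:slow}
\dot v=g-(1-w)vM,\quad\dot B=v\big(\nabla g-\tfrac12(1-w)v\nabla M\big),\quad\dot w=-\alpha w(1-w)v\dot v,\quad\dot\sigma=0 .
\end{equation}
Let $z^0$ solve \eqref{eq:slow} with $z^0(0)=z_*$. We first arrange that the residual seen by the thin splat vanishes to order $q$ at time zero.

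\begin{lem}\label{lem:jet}
For every $\kappa>0$, one can choose $\psi$ so that $H(0,z^0(t))=\kappa(-t)^q+O(|t|^{q+1})$.
\end{lem}

\begin{proof}
For $B=(B_1,1,\dots,1)$ we have $\ip{\gamma_B}{\Gamma_{0,\one}}=c_d/B_1$, with $c_d>0$. For $\lambda$ near $0$, define a curve through $z_*$, with $B$ of this form and $\sigma=\one$, by
\[
v=1+\lambda,\qquad\frac w{1-w}=e^{-\alpha(v^2-1)/2},\qquad\frac{(1-w)v\,c_d}{B_1}=\frac{c_d}2-\kappa(-\lambda)^q .
\]
Since $q\ge2$, we have $B_1'(0)=1+\alpha/2\ne0$. We seek a speed $S(\lambda)$ with $S(0)=1$ and a smooth function $\tilde g$ near $\one$ such that, along the curve,
\[
\tilde g(B)=S+(1-w)vM(B),\qquad\nabla\tilde g(B)=\frac Sv\,B'+\tfrac12(1-w)v\nabla M(B).
\]
The compatibility condition $\frac d{d\lambda}\tilde g(B)=\nabla\tilde g(B)\cdot B'$ is a linear equation $S'=|B'|^2S/v+(\text{a known smooth function})$. Solve it, and use the first formula to define $\tilde g$ on the line $B_2=\dots=B_d=1$. Extend $\tilde g$ affinely in $B_2,\dots,B_d$, with the slopes given by the second formula. With $\tilde g$ in place of $g$, the curve solves \eqref{eq:slow} when $\dot\lambda=S(\lambda)$. In particular $\lambda=t+O(t^2)$.

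For a multi-index $\nu$, the function $\partial_B^\nu\gamma_B|_{B=\one}$ is $\gamma$ times a polynomial with leading monomial $x^{2\nu}$. These functions and the singular measure $\Gamma_{0,\one}$ are therefore linearly independent distributions. They are all even in each coordinate. So we can choose an even $\psi\in C_c^\infty$ for which $\ip\psi{\Gamma_{0,\one}}=c_d/2$ and $g$ has the same derivatives as $\tilde g$ at $\one$ through order $q$.

The two vector fields then agree through order $q-1$ at $z_*$, so their solutions differ by $O(|t|^{q+1})$. Along the constructed curve, $H(0,z)=\kappa(-\lambda)^q$. This proves the lemma.
\end{proof}

\subsection{A Trapping Region}

Set $K=J(\one)/2$ and $Y(\xi)=\kappa\xi^{-q}-1$. Define $0<\xi_1<\xi_2$ by $Y(\xi_1)=1$ and $Y(\xi_2)=\beta$. Fix $\kappa$ so small that $\xi_2<\beta^2/(2nK)$, and take $\psi$ from Lemma \ref{lem:jet}. The function
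\[
\Pi(\xi,y)=\xi+\frac{y(y/2-\beta)}{nK}
\]
is positive at $(\xi_1,1)$, because $\beta<\frac12$, and negative at $(\xi_2,\beta)$. Fix $\delta>0$ so that these signs persist on the sides $\xi=\xi_1$ and $\xi=\xi_2$ of
\[
\mathcal Q=\{(\xi,y):\xi_1\le\xi\le\xi_2,\ |y-Y(\xi)|\le\delta\}.
\]

For small $t_0>0$, let $\mathcal Z$ be the set of continuous paths $z$ on $[-t_0,0]$ with $|z(t)-z^0(t)|\le|t|^{q+1}$. Given $z\in\mathcal Z$, consider the first two equations of \eqref{eq:red} for $t<0$, in the variables $(\xi,y)$ defined by
\[
a=(\xi|t|)^n,\qquad u=y\,a^{1+\beta}/K .
\]
Below, $o(1)$ refers to $t\to0$ and is uniform over $z\in\mathcal Z$ and $(\xi,y)\in\mathcal Q$. We have $a^\beta=\xi^q|t|^q$, so Lemma \ref{lem:jet} gives $H(a,z)/a^\beta=\kappa\xi^{-q}+o(1)$. Also $wJ=K+o(1)$ and $P=1+o(1)$, while $\partial_aH$ and $\partial_aP$ are bounded. Hence
\[
\dot u=a^\beta\big(Y(\xi)-y+o(1)\big),\qquad\dot a=K^{-1}a^{2\beta}\big(y(y/2-\beta)+o(1)\big).
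\]
Differentiate $\xi|t|=a^{1/n}$ and use $1/n-1+2\beta=0$. This gives
\[
|t|\,\dot\xi=\Pi(\xi,y)+o(1).
\]
Next, $a\dot y=Ka^{-\beta}\dot u-(1+\beta)y\dot a$, and $a\dot\xi=O(|t|^{n-1})$. Therefore
\[
a\,\frac d{dt}\big(y-Y(\xi)\big)=-K\big(y-Y(\xi)\big)+o(1).
\]
For $t_0$ small, the vector field points strictly inward on all four sides of $\mathcal Q$. Start at a fixed interior point of $\mathcal Q$ at time $-t_0$. The solution $(u_z,a_z)$ then exists on $[-t_0,0)$, and $(\xi,y)$ stays in $\mathcal Q$.

\subsection{Closing the System}

Define
\[
(\mathcal Tz)(t)=z_*-\int_t^0\big(\Psi(z)+\mathcal E(z,u_z,a_z)\big)\,dt' .
\]
On $\mathcal Q$ we have $|\mathcal E|\le Ca^{1+\beta}\le C|t|^{q+1}$. Since $\Psi$ is locally Lipschitz, $|\mathcal Tz-z^0|\le C|t|^{q+2}$, with $C$ independent of small $t_0$. So, for $t_0$ small, $\mathcal T$ maps the closed convex set $\mathcal Z$ into itself. Its image consists of uniformly Lipschitz paths and is relatively compact. The map is continuous, by continuous dependence of $(u_z,a_z)$ on compact subintervals of $[-t_0,0)$ and dominated convergence.

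Schauder's theorem gives a fixed point, and hence a solution of \eqref{eq:red} on $[-t_0,0)$. It satisfies $(\xi_1|t|)^n\le a\le(\xi_2|t|)^n$, so the first splat collapses after time $t_0$. \qed

\section{Compactness and Convergence}\label{app:conv}

\subsection{Bounded Sums of Gaussians}

Let $\phi=\gamma/\|\gamma\|$. The group $G$ acts unitarily on $L^2$ by $U_\tau h=|\det A|^{-1/2}h(A^{-1}(\cdot-b))$, and $\phi_\tau=U_\tau\phi$. Fix $K\in\mathbb N$. In both lemmas below,
\[
u_n=\sum_{i=1}^Ka_{i,n}\phi_{\tau_{i,n}},\qquad a_{i,n}\in\R^p,\qquad\sup_n\|u_n\|<\infty .
\]
The coefficients may be unbounded.

\begin{lem}\label{lem:one}
If each $\tau_{i,n}$ converges in $G$, then $(u_n)$ is relatively compact in $\cS$.
\end{lem}

\begin{proof}
We may take $p=1$. Let $\cO$ be the ring of real-analytic germs at the limit point in $G^K$. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. The map $\tau\mapsto\phi_\tau$ extends locally to a holomorphic map into the complex Schwartz space. So every tempered distribution $\lambda$ defines an element $F_\lambda=(\lambda(\phi_{\tau_i}))_{i\le K}$ of $\cO^K$. The submodule $\mathcal M$ generated by the $F_\lambda$ with $\lambda\in L^2$ is generated by finitely many of them, say $F_{\lambda_1},\dots,F_{\lambda_J}$.

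Fix $\lambda\in\cS'$. A Taylor polynomial of $F_\lambda$ depends only on the restriction of $\lambda$ to a finite-dimensional subspace of $\cS$. On that subspace $\lambda$ agrees with an element of $L^2$. Hence $F_\lambda\in\mathcal M+\mathfrak m^j\cO^K$ for every $j$. Krull's intersection theorem states that $\bigcap_j(\mathcal M+\mathfrak m^j\cO^K)=\mathcal M$. Thus $F_\lambda=\sum_jh_jF_{\lambda_j}$ with $h_j\in\cO$, and for large $n$,
\[
\lambda(u_n)=\sum_{j=1}^Jh_j(\tau_{1,n},\dots,\tau_{K,n})\,\ip{\lambda_j}{u_n}.
\]
This is bounded in $n$, so $(u_n)$ is weakly bounded in $\cS$. Weakly bounded subsets of a locally convex space are bounded, and bounded subsets of $\cS$ are relatively compact.
\end{proof}

After passing to a subsequence, each $\tau_{i,n}^{-1}\tau_{j,n}$ either converges in $G$ or leaves every compact set. The first alternative defines an equivalence relation on indices, whose classes we call \emph{clusters}. For a cluster $I$, let $u_{I,n}$ be the sum of its terms, and let $\tau_{I,n}$ be the parameter of any chosen member.

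\begin{lem}\label{lem:prof}
Along a further subsequence there are $P_I\in\cS$ such that
\[
U_{\tau_{I,n}}^{-1}u_{I,n}\to P_I\ \text{in }\cS,\qquad U_{\tau_{I,n}}^{-1}u_n\rightharpoonup P_I\ \text{in }L^2,\qquad\|u_n\|^2\to\sum_I\|P_I\|^2 .
\]
\end{lem}

\begin{proof}
The overlap
\begin{equation}\label{eq:overlap}
\ip\phi{\phi_{A,b}}=\frac{2^{d/2}|\det A|^{1/2}}{\det(I_d+AA^T)^{1/2}}\exp\Big(-\tfrac12b^T(I_d+AA^T)^{-1}b\Big)
\end{equation}
is positive and tends to zero as $(A,b)$ leaves the compact subsets of $G$. Continuous functions of compact support are dominated by multiples of $\phi$ and are dense in $L^2$. So $\ip{U_\tau h_1}{h_2}$ also tends to zero, for all $h_1,h_2\in L^2$.

Write $U_{\tau_{I,n}}^{-1}u_{I,n}=\|u_{I,n}\|\,e_{I,n}$ with $\|e_{I,n}\|=1$, using a fixed unit element of $\cS$ if $u_{I,n}=0$. By Lemma \ref{lem:one} we may assume that each $e_{I,n}$ converges in $\cS$. Distinct clusters are then asymptotically orthogonal, so $\|u_n\|^2=(1+o(1))\sum_I\|u_{I,n}\|^2$. The norms $\|u_{I,n}\|$ are therefore bounded, and we may assume they converge. All three claims follow.
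\end{proof}

\subsection{A Gradient Inequality}

Let $f=\sum_{i=1}^kf_i$ with $f_i=a_i\phi_{\tau_i}$, and put $r=f-f^*$ and $z_i=A_i^{-1}(x-b_i)$. Given $g=\sum_{j=1}^lc_j\phi_{\tau_j^*}$ with $1\le l\le k$, let $\mathcal I_R$ be the set of $i$ with $\max_j\ip{\phi_{\tau_i}}{\phi_{\tau_j^*}}\ge1/R$. Define
\[
\mathfrak s_R=\sum_{i=1}^k\Big|\int rf_i^T\,dx\Big|+\sum_{i\in\mathcal I_R}\sum_{|\nu|\le2}|\ip r{z_i^\nu f_i}| .
\]
This quantity is unchanged when one $U_\tau$ is applied to all the functions.

\begin{lem}\label{lem:loj}
There is $R=R(k,d,p,\eta)$ such that $\|r\|^2\le R\,\mathfrak s_R$ whenever $g$ is $R^{-1}$-separated and $R\|f^*-g\|\le\|r\|\le(1-\eta)\min_j|c_j|$.
\end{lem}

\begin{proof}
Otherwise there is a counterexample for each $R=n$. We scale it so that $\|r\|=1$, and drop $n$ from the notation. Then
\[
\mathfrak s_n\to0,\qquad\|f^*-g\|\to0,\qquad|c_j|\ge(1-\eta)^{-1}.
\]
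We may assume $l$ is constant. Apply Lemma \ref{lem:prof} to the $k+l$ terms of $u=f-g$. Since $\|u-r\|\to0$, we have $U_{\tau_I}^{-1}r\rightharpoonup P_I$ and $\sum_I\|P_I\|^2=1$. By separation and \eqref{eq:overlap}, each cluster contains at most one summand of $g$. We show that every $P_I$ vanishes, which is a contradiction.

If $I$ contains no summand of $g$, then $u_I$ is a sum of some of the $f_i$. So $\|P_I\|^2=\lim\ip r{u_I}=0$.

Suppose $I$ contains the $j$th summand. Take $\tau_I=\tau_j^*$ and apply $U_{\tau_I}^{-1}$, so that this summand is $c_j\phi$. The sum of the $f_i$ in the cluster is $f_I=u_I+c_j\phi$. The harmonic oscillator $N=-\Delta+|x|^2-d$ satisfies
\[
N\phi=0,\qquad\ip h{Nh}=\sum_{m=1}^d\|\partial_mh+x_mh\|^2\quad(h\in\cS).
\]
The parameters $\tau_i$ in the cluster converge. So these indices lie in $\mathcal I_n$ for large $n$, and $Nf_i$ is $f_i$ times a quadratic polynomial in $z_i$ with bounded coefficients. Consequently
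\[
\ip{P_I}{NP_I}=\lim\ip r{Nu_I}=\lim\ip r{Nf_I}=0 .
\]
It follows that $P_I=\lambda\phi$ for some $\lambda\in\R^p$, and $|\lambda|\le1$. Finally,
\[
o(1)=\int rf_I^T=\int ru_I^T+\Big(\int r\phi\Big)c_j^T=\lambda\lambda^T+o(1)+(\lambda+o(1))c_j^T .
\]
If $\lambda\ne0$, multiplying on the left by $\lambda^T$ shows that $c_j\to-\lambda$. This is impossible, since $|c_j|\ge(1-\eta)^{-1}>1$. Hence $P_I=0$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:conv} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The flow is global by Theorem \ref{thm:main}(i). Take $R$ from Lemma \ref{lem:loj}, and let $f_i=w_iv_i\gamma_{A_i,b_i}$. Differentiating the Gaussian density gives, for every vector $e$ and matrix $E$,
\begin{gather*}
\int rf_i^T=w_i\nabla_vV(\theta_i)v_i^T,\qquad\ip r{(e\cdot z_i)f_i}=w_i\nabla_bV(\theta_i)\cdot A_ie,\\
\ip r{(z_i^TEz_i-\tr E)f_i}=w_i\nabla_AV(\theta_i)\cdot A_iE .
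\end{gather*}
By \eqref{eq:overlap}, the matrices $A_i$ with $i\in\mathcal I_R$ are bounded in terms of $g$ and $R$. Also $w_i|\nabla V(\theta_i)|\le\sqrt{\mathcal D}$. With \eqref{eq:weights}, this gives $\mathfrak s_R\le C(1+L)\sqrt{\mathcal D}$.

Write $F(t)=\cF(f_t)$. Since $F$ is nonincreasing, the times $t\ge t_0$ with $\|r_t\|>R\|f^*-g\|$ form an interval starting at $t_0$, possibly empty. On it, Lemma \ref{lem:loj} gives a constant $K$ with
\[
F\le K(1+L)\sqrt{\mathcal D}.
\]
Thus $\dot F=-\dot L\sqrt{\mathcal D}\le-\dot LF/(K(1+L))$, so $F(1+L)^{1/K}$ is nonincreasing. Hence $1+L\le CF^{-K}$, and
\[
\dot F=-\mathcal D\le-\frac{F^2}{K^2(1+L)^2}\le-cF^{2+2K}.
\]
Integrating gives $F(t)\le C(1+t-t_0)^{-1/(1+2K)}$ on the interval, which proves the theorem.
\end{proof}

To see that $\eta=0$ is not allowed, let $f^*=g$ have $l=k\ge2$ summands, all with $|c_j|=1$. Initialize the model at $g$ with one summand deleted and another divided into two identical splats. The initial error is $1$, and $f_t$ remains a sum of $k-1$ Gaussians. For sufficiently separated $g$, every such sum is at distance at least $\frac12$ from $g$. Otherwise, apply Lemma \ref{lem:prof} to a sequence of differences $f-g$ of norm at most $\frac12$, with overlaps tending to zero. Some cluster would consist of a single summand of $g$, and its profile would have norm $1$, a contradiction.

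\begin{proof}[Proof of Corollary \ref{cor}]
(i) At time zero, $\nabla_vV(\theta_i)=-c_1\ip{\phi_{\tau_1^*}}{\gamma_{A_i,b_i}}\ne0$. So $\|r_t\|<\|r_0\|=|c_1|$ for $t>0$. Theorem \ref{thm:conv} applies with $g=f^*$, and the separation condition is vacuous. When $\alpha=0$, the proofs leading to this conclusion use only $0<w_i\le1$, so it also holds if the weights sum to less than one.

(ii) Suppose the claim fails along a sequence in which the distances between target centers tend to infinity. Eventually $l\le k$. Pass to a subsequence along which $l$ is constant, the coefficients and matrices converge, and the difference of any two target or initial centers converges or tends to infinity. Group the centers whose differences converge, and translate each group so that one of its centers is the origin.

By \eqref{eq:overlap}, the loss and its derivatives converge locally uniformly to those of a sum of independent problems, one for each group. In a group with no target summand, the amplitudes and the loss stay zero. Every other group has exactly one target summand and at least one splat, so its loss tends to zero by (i). By continuous dependence, there is a fixed $t_0$ such that $\|r_{t_0}\|\le\frac12\min_j|c_j|$ far along the sequence. The target overlaps tend to zero. So Theorem \ref{thm:conv} applies with $\eta=\frac12$ and $g=f^*$, which is a contradiction.
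\end{proof}

\end{document}
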